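# The Worst-Case Iteration Count of Orthant-Wise Limited Memory Quasi-Newton Methods Is Exponential in the Memory Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The OWL-QN method and its modification mOWL-QN apply L-BFGS to $\ell_1$-regularized problems without solving subproblems. Gong & Ye (2015) proved that mOWL-QN converges and left its rate open. We show that, on strongly convex losses with Lipschitz gradient and condition number $\kappa$, both methods need $\kappa^{\Theta(m)}$ iterations in the worst case to reach a fixed accuracy, where $m$ is the number of stored pairs. This holds for sufficiently large $m$ and $\kappa$, under a mild normalization of the loss, and for line search constants with $\gamma<\min(\beta,1/2)$. The main result is the lower bound. For every $m\ge40$ and every $\kappa$ above a constant $\kappa_0$, we construct a problem in five variables on which both methods stall for $(\kappa/\kappa_0)^{m/8-5}$ iterations. The methods start with empty memory and use their own L-BFGS matrices and line searches. With unlimited memory, the same construction makes OWL-QN converge to a non-optimal point. We also show that a different switching rule reduces the worst case to $O(m\kappa)$ iterations.

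## 1. Introduction

Quasi-Newton methods for $\ell_1$-regularized problems usually minimize an $\ell_1$-regularized quadratic model at every iteration. The Orthant-Wise Limited memory Quasi-Newton (OWL-QN) method of Andrew & Gao (2007) avoids this cost. It multiplies the pseudo-gradient by an L-BFGS matrix, deletes the entries with the wrong sign, and projects onto an orthant. Gong & Ye (2015) identified errors in the original convergence proof. They proved convergence for a variant, mOWL-QN, which takes a proximal gradient step when a shrinking coordinate is close to zero, and they listed its rate as future work.

Later methods obtain guarantees by changing the iteration further. They use a proximal gradient step as a benchmark (Keskar et al., 2016), an adaptive projection (Wu & Xie, 2025), or proximal subproblems (vom Dahl et al., 2026). They do not settle whether the L-BFGS matrices inside OWL-QN and mOWL-QN can be trusted.

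There is reason for optimism. The standard eigenvalue bounds for L-BFGS deteriorate exponentially with the memory size $m$ (Liu & Nocedal, 1989; Gower et al., 2016), but they ignore that the steps are generated by the matrices themselves. For smooth convex functions this feedback makes full-memory BFGS self-correcting (Powell, 1976; Byrd & Nocedal, 1989; Ding et al., 2026). One might therefore expect the exponential factor to be an artifact of the analysis.

We show that, for orthant-wise methods, the factor is real. Under Assumption 1 below, we prove three results.

- Both methods converge linearly, with time constant $O((m+1)^8\kappa^{4m+6})$. The bound does not depend on the dimension or on the switching threshold of mOWL-QN (Theorem 1).
- For $m\ge40$ and $\kappa\ge\kappa_0$, both methods can need $(\kappa/\kappa_0)^{m/8-5}$ iterations to reach a fixed accuracy in dimension five. If no pair is ever discarded, OWL-QN can converge to a non-optimal point (Theorem 2).
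- Switching to a proximal gradient step after a fixed number of failed trials gives time constant $O(m\kappa)$ (Proposition 6).

For comparison, the proximal gradient method has time constant $O(\kappa)$. We know of no earlier lower bound, for any L-BFGS-type method, that grows exponentially with the memory size on strongly convex problems.

The closest negative results concern other settings. BFGS can fail on nonconvex functions (Powell, 1984; Dai, 2002; Mascarenhas, 2004), L-BFGS can fail when applied directly to nonsmooth functions (Asl & Overton, 2021), and DFP can fail on uniformly convex functions (Liu et al., 2026). From the nonconvex examples we borrow the idea of prescribing a run first and fitting a function to it afterwards. The mechanism of our run is different, since it relies on sign alignment and on coordinates held at zero.

Section 2 reviews the two methods. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats the new switching rule, and Section 6 concludes.

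## 2. The Two Methods and the Existing Convergence Analysis

We consider
$$\min_{x\in\mathbb R^n}\ \{f(x)=l(x)+\lambda\|x\|_1\},\tag{1}$$
with optimal value $f^*$.

**Assumption 1** *The loss $l$ is $\mu$-strongly convex and $\nabla l$ is $L$-Lipschitz, where $0<\mu\le1\le L$. The line search constants satisfy $0<\beta<1$ and $0<\gamma<\min(\beta,1/2)$.*

We put $\kappa=L/\mu$. The normalization $\mu\le1\le L$ relates the curvature to the unit initial step, and can always be met by enlarging $[\mu,L]$. The values $\beta=0.2$, $\gamma=0.01$ of Gong & Ye are covered. Constants in $\lesssim$ and $\asymp$ depend only on $\beta$ and $\gamma$.

### 2.1. Basics of OWL-QN and mOWL-QN

Let $v^k$ be the negative of the pseudo-gradient, that is, of the minimum-norm subgradient of $f$ at $x^k$. A *QN-step* computes $d^k=H^kv^k$ and aligns it: $p_i^k=d_i^k$ if $d_i^kv_i^k>0$, and $p_i^k=0$ otherwise. The trial point $x^k(\alpha)$ is $x^k+\alpha p^k$, with every entry whose sign is opposite to that of $x_i^k$ replaced by zero. The step size is the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying
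$$f(x^k(\alpha))\le f(x^k)-\gamma(v^k)^T(x^k(\alpha)-x^k)\quad\text{(OWL-QN)},\tag{2}$$
$$f(x^k(\alpha))\le f(x^k)-\gamma\alpha(v^k)^Td^k\quad\text{(mOWL-QN)}.\tag{3}$$

OWL-QN always takes a QN-step. mOWL-QN takes a *GD-step* instead if some $i$ has $x_i^kv_i^k<0$ and $|x_i^k|\le\min(\|v^k\|,\epsilon)$. This is a proximal gradient step, backtracked from $\alpha=1$ until $f$ decreases by at least $\gamma\|x^{k+1}-x^k\|^2/(2\alpha)$.

Let $s^k=x^{k+1}-x^k$ and $y^k=\nabla l(x^{k+1})-\nabla l(x^k)$. A pair $(s,y)$ is stored if $s^Ty\ge\delta$. Here $\delta=0$ gives the usual rule and $\delta>0$ the cautious rule of Gong & Ye. With empty memory, $H^k=I$. Otherwise $H^k$ is obtained from $h_kI$ by applying
$$H\mapsto VHV^T+\frac{ss^T}{s^Ty},\qquad V=I-\frac{sy^T}{s^Ty},\tag{4}$$
for the last $m$ stored pairs, oldest first. The scalar $h_k$ is $s^Ty/\|y\|^2$ for the newest pair.

### 2.2. What the Existing Analysis Provides

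Proposition 4 of Gong & Ye shows that the first-order change of $f$ along a QN trial step $s=x^k(\alpha)-x^k$ is exactly $-(v^k)^Ts$. Under Assumption 1 this gives
$$\frac\mu2\|s\|^2\le f(x^k+s)-f(x^k)+(v^k)^Ts\le\frac L2\|s\|^2.\tag{5}$$
Their Proposition 5 shows that GD-steps have $\alpha\gtrsim1/L$. Their Proposition 7 bounds $H^k$ by an unspecified constant. The following standard estimate, proved in Supplement A, makes that bound explicit. It also makes their optional diagonal shift of $H^k$ unnecessary, so we omit the shift.

**Proposition 1** *Under Assumption 1, the eigenvalues of $H^k$ lie between $1/((m+1)L)$ and $(m+1)\kappa^m/\mu$.*

With $\chi=(m+1)^2\kappa^{m+1}$, it follows that
$$(v^k)^Td^k\ge\frac{\|v^k\|\|d^k\|}{\sqrt\chi},\qquad(v^k)^Td^k\ge\frac{\|v^k\|^2}{L\chi}.\tag{6}$$

## 3. Convergence Rate Analysis

The orthant projection can make a step arbitrarily short. We show that such a step removes part of the pseudo-gradient that points toward zero. Let $z_i^k=|v_i^k|$ if $x_i^kv_i^k<0$, and $z_i^k=0$ otherwise. Put
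$$\Delta_k=f(x^k)-f(x^{k+1}),\qquad\vartheta=\frac{1-\gamma/\beta}2,\qquad q=\frac{\vartheta^2}{2\chi}.$$

**Proposition 2** *Under Assumption 1 there is $B\asymp L\kappa\chi$, with $B\ge L$, such that every iteration of either method satisfies*
$$\|z^{k+1}\|\le(1-q)\|z^k\|+\sqrt{B\Delta_k},\qquad\mu(f(x^k)-f^*)\lesssim\chi\|z^k\|^2+B\Delta_k.\tag{7}$$

**Proof** We drop the index $k$ and use the inequality $2\mu(f(x)-f^*)\le\|v\|^2$.

After a GD-step, $y-s/\alpha$ is a subgradient at $x^{k+1}$. Hence $\|z^{k+1}\|^2\le\|v^{k+1}\|^2\lesssim L^2\|s\|^2\lesssim L\kappa\Delta$, and both claims follow.

For a QN-step, let $\mathcal C=\{i:x_i\ne0,\ x_i^{k+1}=0\}$. Then $z_i=|v_i|$ on $\mathcal C$. If $x_i^{k+1}$ has sign $\xi\ne0$, then
$$z_i^{k+1}=(\xi\nabla_il(x^{k+1})+\lambda)_+,\qquad z_i=(\xi\nabla_il(x)+\lambda)_+.$$
The second formula also holds when $x_i=0$, because then $\xi\nabla_il(x)+\lambda=-|v_i|$. Therefore
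$$\|z^{k+1}\|\le(\|z\|^2-\|v_{\mathcal C}\|^2)^{1/2}+\|y\|.\tag{8}$$
Either line search gives $v^Ts\le\sqrt\chi\,\Delta/\gamma$; for (3), use $v^Ts\le\alpha\|v\|\|d\|$ and (6). By (5), $\|s\|^2\le2v^Ts/\mu$. Thus $\|y\|^2\lesssim L\kappa\chi\Delta$. There are two cases.

(a) Suppose $\|v_{\mathcal C}\|\|d\|>\vartheta v^Td$. By (6), $\|z\|^2\ge\|v_{\mathcal C}\|^2\ge2q\|v\|^2\ge2q\|z\|^2$. Together with (8), this gives both claims.

(b) Otherwise $v^Ts\ge\alpha(v^Tp-\|v_{\mathcal C}\|\|d\|)\ge(1-\vartheta)\alpha v^Td$, so $\Delta\gtrsim\alpha v^Td$. If $\alpha<1$, the trial step $\alpha/\beta$ was rejected. Alignment makes $v^T(x(\alpha)-x)$ nondecreasing in $\alpha$. Hence (5) implies
$$\frac{L\alpha^2\|d\|^2}{2\beta^2}>\begin{cases}(1-\gamma)(1-\vartheta)\,\alpha v^Td&\text{under (2)},\\ \vartheta\,\alpha v^Td&\text{under (3)}.\end{cases}$$
So $\alpha\gtrsim\min(1,v^Td/(L\|d\|^2))$, and (6) yields $\|z\|^2\le\|v\|^2\lesssim L\chi\Delta$. Both claims follow again. ∎

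**Theorem 1** *Under Assumption 1, for any finite $m\ge1$, $\epsilon>0$ and $\delta\ge0$, both methods satisfy*
$$f(x^k)-f^*\le\Big(1-\frac1T\Big)^k\frac{\|v^0\|^2}\mu,\qquad T\lesssim(m+1)^8\kappa^{4m+6}.$$

**Proof** By (7) and convexity of the square, $\|z^{k+1}\|^2\le(1-q)\|z^k\|^2+B\Delta_k/q$. Thus $\Phi_k=f(x^k)-f^*+q\|z^k\|^2/(2B)$ satisfies
$$\Phi_k-\Phi_{k+1}\ge\frac{\Delta_k}2+\frac{q^2}{2B}\|z^k\|^2.$$
The second inequality in (7) now gives $\Phi_k\le T(\Phi_k-\Phi_{k+1})$ with $T\asymp\chi B/(\mu q^2)\asymp\kappa^2\chi^4$. Finally, $\Phi_0\le\|v^0\|^2/\mu$. ∎

**Remark 1** For a quadratic loss, each $V$ in (4) is an orthogonal projection in the Hessian inner product. Products of these matrices have norm at most $\sqrt\kappa$, so the same proof works with $\chi=(m+1)^2\kappa^2$. An exponential lower bound therefore requires a non-quadratic loss.

## 4. An Exponential Lower Bound

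We number the coordinates $0,\dots,4$, with unit vectors $e_0,\dots,e_4$. After the first iteration, coordinate 0 carries almost all of the error. Coordinates 1 and 2 take turns leaving zero and returning, and each such excursion enlarges the L-BFGS matrix by a large factor. Between these excursions, coordinate 3 makes a longer one. It advances coordinate 0 just far enough to reach a region where the loss has not yet been specified. Coordinate 4 matters only in the first iteration.

### 4.1. Setting and the First Iteration

We construct a strongly convex $F:\mathbb R^5\to\mathbb R$ with minimum $F(0)=0$. For constants $S,R>0$, the loss is
$$l(\tilde x)=SR^2F(x)-\lambda\sum_a\tilde x_a,\qquad x=\tilde x/R-2e_0.\tag{9}$$
On the nonnegative orthant, $f(\tilde x)=SR^2F(x)$, and $f^*=0$.

We describe the run in the variable $x$ and write $g=\nabla F(x)$. All trial points will have $x_0>-2$, and the gradients along the run will be bounded. For sufficiently large $\lambda$, QN-steps then take the following form.

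- We have $v_a=\max(-g_a,0)$ if $a\ge1$ and $x_a=0$, and $v_a=-g_a$ otherwise.
- The projection replaces negative entries among $x_1,\dots,x_4$ by zero.
- Formulas (2)–(4) hold with $F$ in place of $f$ and $l$, except that $H^0=SI$.

Fix constants with
$$\max(1,2\beta(1-\gamma))<\theta_1<\theta_2<2(1-\gamma).\tag{10}$$
Let $m\ge40$, let $c_0$ be large, and let $c_*\ge c_0$. Define $C=c_0^{14}$, $M=\lfloor m/4\rfloor-1$, $P=(c_*/4)^{M-7}$, and
$$c_p=\min(2^pc_0,c_*),\quad\eta_p=\max\Big(\frac1{2^pc_0},\frac1{c_*\sqrt P}\Big),\quad\bar\zeta_p=\frac{\eta_p^2}{c_p^2},\quad\nu_p=\bar\zeta_p^{\,3}.$$
For $m=\infty$, take $M=P=\infty$. Consecutive terms of each sequence have bounded ratio. The symbols $o(\cdot)$, $\sim$ and $\to$ refer to $c_0\to\infty$, uniformly in $p$, $m$ and $c_*$.

The function $F$ will be a perturbation, supported in $\|x\|<2$, of
$$F_0(x)=\varphi(\|x\|)+\tfrac12\big(x_4+x_1/\sqrt C-\sqrt C/2\big)_+^2,$$
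where $\varphi(0)=0$ and $\varphi'(t)=\min(t,2+(t-2)/C)$. The function $F_0$ is $(1/C)$-strongly convex, has a $3$-Lipschitz gradient, and equals $\|x\|^2/2$ on $\|x\|\le2$.

Choose $r_3\in[c_0^{11},c_0^{11}/\sqrt\beta]$ with $4r_3^2/(7C)\in\theta_2\beta^{\mathbb Z}$, and put
$$r^1=(r_3/c_0,\ C,\ C/c_0,\ r_3,\ 0),\qquad x^0=r^1-e_0.$$
Then $\|x^0\|\sim C$, $\varphi'(\|x^0\|)\sim3$, and
$$g^0=\varphi'(\|x^0\|)\frac{x^0}{\|x^0\|}+\frac12e_1+\frac{\sqrt C}2e_4.$$
Define $S$ by $S\varphi'(\|x^0\|)/\|x^0\|=r_0^1/(r_0^1-1)$, so that $S\sim C/3$. The unit step moves coordinate 0 to $-1$ and overshoots zero in coordinates 1, 2 and 3. Its trial point is therefore $x^1=-e_0$.

We will have $F(x^1)=1/2$. Since $F(x^0)\sim21C/8$ and $(v^0)^Ts^0\le S\|v^0\|^2\sim49C/12$, both line searches accept this step. We prescribe $g^1=x^1+c_0^{-3}e_2-\nu_0e_3$. Then
$$s^0=-r^1,\qquad(s^0)^Ty^0\sim\frac{7C}2,\qquad h_1\sim14,\qquad H^1_{33}\sim\frac{2r_3^2}{(s^0)^Ty^0}\sim\frac{4r_3^2}{7C}.\tag{11}$$

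### 4.2. Prescribing the Run

We now prescribe iterates and gradients that are consistent with the L-BFGS directions. Section 4.3 constructs $F$ and verifies the step sizes.

For $k\ge1$, let $r^{k+1}=V_kr^k$, where $V_k$ is the matrix $V$ of pair $k$. Equivalently,
$$r^{k+1}\in r^k+\mathbb Rs^k,\qquad(y^k)^Tr^{k+1}=0.\tag{12}$$

*Period $p$* consists of iterations $k,\dots,k+3$, where $k=4p+1$ and $0\le p\le P$. Let $(i,j)=(1,2)$ for even $p$ and $(i,j)=(2,1)$ for odd $p$. Write $\rho_p=r_i^k$. We omit the subscript $p$ when it is clear. Each period starts with
$$x^k=x_0^ke_0,\quad x_0^k\sim-1,\quad g^k=x^k+we_j-\nu e_3,\quad w\asymp c\bar\zeta,\tag{13}$$
$$r_j^k\asymp\rho/c,\qquad r_0^k\asymp\bar\zeta\rho,\qquad r_0^k/r_3^k\sim\eta,\tag{14}$$
$$H_{33}^k\sim\theta_2\beta^{-\ell}\ \text{ for an integer }\ell.\tag{15}$$
These conditions hold for $p=0$. The four steps, and the gradients at their endpoints, will be as follows.

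| Iteration | Step $s$ | $g-x$ at the new point |
|---|---|---|
| $k$ | $\sigma e_0+te_3$ | $w'e_i-\nu e_j$ |
| $k+1$ | $-te_3$ | $w''e_i-\nu e_j$ |
| $k+2$ | $\sigma'e_0+t'e_j$ | $(w''-bct')e_i+((b-1)t'-\nu)e_j$ |
| $k+3$ | $-t'e_j$ | $w''e_i-\nu_{p+1}e_3$ |

The gradient differences are therefore
$$\begin{aligned}
y^k&=\sigma e_0+(t+\nu)e_3+w'e_i-(w+\nu)e_j,\\
y^{k+1}&=-te_3+(w''-w')e_i,\\
y^{k+2}&=\sigma'e_0+bt'(e_j-ce_i),\\
y^{k+3}&=-(bt'-\nu)e_j+bct'e_i-\nu_{p+1}e_3.
\end{aligned}\tag{16}$$
For parameters $b\in[2,2/\beta]$ and $\zeta\in[\bar\zeta,\bar\zeta/\sqrt\beta]$, the sizes will be
$$t\sim\theta_2\eta,\quad\sigma\sim\eta t,\quad t'\sim\frac{\theta_1\zeta}b,\quad\sigma'\sim\zeta t',\quad w'\asymp\zeta,\quad w''\sim\theta_2c\zeta\frac{\eta_p}{\eta_{p+1}}.\tag{17}$$
The entries $r_i=\rho$ and $r_4=0$ do not change during the period. The other entries will be as follows.

| Vector | $r_0$ | $r_3$ | $r_j$ |
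|---|---|---|---|
| $r^{k+1}$ | $\sim\zeta r_j^k$ | $\zeta r_j^k/\eta$ | $r_j^k$ |
| $r^{k+2}$ | $\sim\zeta r_j^k$ | $c\zeta\rho/\eta_{p+1}$ | $r_j^k$ |
| $r^{k+3},\ r^{k+4}$ | $\sim c\zeta\rho$ | $c\zeta\rho/\eta_{p+1}$ | $\sim c\rho$ |

In particular, $\rho_{p+1}\sim c_p\rho_p$. This growth makes the L-BFGS matrix nearly rank one, even though old pairs are discarded. The proof is in Supplement B.

**Proposition 3** *Let iteration $k'$ belong to period $p$. Suppose that the data defined up to $x^{k'}$ satisfy (11), (13), (14), (16), (17) and the two tables. Then there are a vector $u$ and a matrix $E$ with*
$$H^{k'}=(r^{k'}u^T+E)(r^{k'}u^T+E)^T,\qquad1+\|E\|=o(\bar\zeta\rho\|u\|/c).$$

The entries $r_0,\dots,r_3$ are positive and at least of order $\bar\zeta\rho/c$. Let $\omega=v^Tr$, and suppose that $\|v\|\lesssim1$ and $|\omega|\gtrsim\bar\zeta\rho/c$. Writing $E_a$ for row $a$ of $E$, we have $d_a=(r_au^T+E_a)(\omega u+E^Tv)$. Hence, for $a\le3$,
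$$H_{aa}\sim r_a^2\|u\|^2\to\infty,\qquad d_a\sim\omega r_a\|u\|^2,\qquad v^Td\sim\omega^2\|u\|^2.\tag{18}$$
If $r_a,|\omega|\gtrsim\bar\zeta\rho$, the relative error in $d_a$ is $o(1/c)$.

**Proposition 4** *If (13)–(15) hold, period $p$ can be defined with all the properties above, and (13)–(15) then hold for period $p+1$. At iterations $k$ and $k+2$, the step is a positive power of $\beta$ times the aligned L-BFGS direction. At iterations $k+1$ and $k+3$, the aligned direction is a negative multiple of $e_3$ and $e_j$, respectively.*

**Proof** *Choice of $b$ and $\zeta$.* An update with $s_a=0$ leaves $H_{aa}$ unchanged. Thus $H^{k+2}_{jj}$ is an affine function of $h_{k+2}$, whose coefficients are nonnegative and depend only on pairs from before this period. The same is true of $H^{k+4}_{ii}$ as a function of $h_{k+4}$.

Evaluate the first function at $1$, obtaining $A_j$, and choose $b$ with $bA_j\in\theta_1\beta^{\mathbb Z}$. Evaluate the second at $1/(bc^2)$, obtaining $A_i$, and choose $\zeta$ with
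$$A_i(c\zeta/\eta_{p+1})^2\in\theta_2\beta^{\mathbb Z}.\tag{19}$$
The stated intervals for $b$ and $\zeta$ permit both choices.

*(a) Iteration $k$.* Here $v=-x_0e_0+\nu e_3$ and $\omega\sim r_0$. By (18), alignment keeps coordinates 0 and 3, and $d_3\sim H_{33}\eta$. Take $\alpha=\beta^\ell$ with $\ell$ from (15), which is positive because $H_{33}\to\infty$. Then
$$t\sim\theta_2\eta,\qquad\sigma/t=(r_0^k/r_3^k)(1+o(1/c)).$$
Let $r^{k+1}$ be the point of $r^k+\mathbb Rs^k$ with $r_3^{k+1}=\zeta r_j^k/\eta$. By (14),
$$r_0^{k+1}=(\sigma/t)r_3^{k+1}+o(r_0^k/c)\sim\zeta r_j^k.$$
To satisfy (12), define $w'$ by
$$w'\rho=(w+\nu)r_j^k-\sigma r_0^{k+1}-(t+\nu)r_3^{k+1}=(w+O(\zeta))r_j^k.$$
Thus $w'$ is positive and $w'\asymp\zeta$.

*(b) Iteration $k+1$.* Here $v=-x_0e_0-te_3+\nu e_j$ and $\omega\sim(1-\theta_2)r_0<0$. So $d_0$, $d_3$ and $d_j$ are negative, and alignment keeps only coordinate 3. We return this coordinate to zero and put
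$$w''=w'+tc\zeta/\eta_{p+1}.$$
Then (12) gives the stated $r^{k+2}$, and $w''$ satisfies (17). Since $c\zeta=o(\eta)$, we have $h_{k+2}\sim1$, and therefore $H_{jj}^{k+2}\sim A_j$.

*(c) Iteration $k+2$.* Here $v=-x_0e_0+\nu e_j$ and $\omega\sim r_0\sim\zeta r_j$. Alignment keeps coordinates 0 and $j$, and $d_j\sim A_j\zeta$. Take $\alpha=\theta_1/(bA_j)$, which is a positive power of $\beta$. Then $t'$ and $\sigma'$ satisfy (17). By (12),
$$r_0^{k+3}=r_0^{k+2}+\frac{\sigma'}{t'}(r_j^{k+3}-r_j^k),\qquad\sigma'r_0^{k+3}+bt'(r_j^{k+3}-c\rho)=0.$$
It follows that $r_j^{k+3}\sim c\rho$ and $r_0^{k+3}\sim c\zeta\rho$. Also
$$g_i^{k+3}=w''-bct'\ge(\theta_2-\theta_1-o(1))c\zeta>0,$$
so $v_i^{k+3}=0$.

*(d) Iteration $k+3$.* Here $v=-x_0e_0-(bt'-\nu)e_j$ and $\omega\sim(1-\theta_1)r_0<0$. Alignment keeps only coordinate $j$, which we return to zero. Only $r_j$ changes, and
$$r_j^{k+4}=\frac{bct'\rho-\nu_{p+1}r_3^{k+3}}{bt'-\nu}\sim c\rho.$$
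Moreover $h_{k+4}\sim1/(bc^2)$, so $H_{ii}^{k+4}\sim A_i$.

The total displacement of coordinate 0 since iteration 1 is
$$O\Big(\sum_{p\le P}\eta_p^2\Big)=O(c_0^{-2}).\tag{20}$$
Hence (13) and (14) hold for the next period, with $w''$ in place of $w$. Proposition 3 now applies at iteration $k+4$ and gives $H^{k+4}_{33}\sim H^{k+4}_{ii}(r_3^{k+4}/\rho)^2$. By (19), this is (15).

Every quantity in (13)–(15), other than $x_0$, has been reset to a chosen value up to a factor $1+o(1)$. Neither constants nor errors therefore accumulate between periods. ∎

### 4.3. Constructing the Loss

**Proposition 5** *For sufficiently large $c_0$ there is a $(1/C)$-strongly convex $F$, with $O(c_*^2)$-Lipschitz gradient and minimum $F(0)=0$, that has the prescribed gradients. With either line search, QN-steps on $F$ generate the prescribed run. Moreover, $F(x^k)\sim1/2$ along the run for $k\ge1$.*

**Proof** Fix a smooth cutoff $\Theta:\mathbb R^5\to[0,1]$ that equals 1 on $\|x\|\le1/2$ and vanishes on $\|x\|\ge1$. A *patch* with center $\bar x$ and radius $D$ is a function $\Theta((x-\bar x)/D)\psi(x)$, where $\psi$ is convex and $\psi(\bar x)=0$. If $\psi$ is $G$-Lipschitz with Lipschitz gradient, the Hessian of the patch is $\Theta\nabla^2\psi+O(G/D)$ almost everywhere.

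Let $\operatorname{hub}_\tau(z)$ equal $z^2/2$ for $|z|\le\tau$, and $\tau|z|-\tau^2/2$ otherwise. We obtain $F$ by adding the following patches to $F_0$. The first is added once, and the other three in every period.

| Center | Radius | $\psi(x)$ |
|---|---|---|
| $x^1$ | $\eta_0^2/10$ | $c_0^{-3}x_2-\nu_0x_3$ |
| $x^{k+1}$ | $\eta^2/10$ | $w'x_i-\nu x_j$ |
| $x^{k+2}$ | $\eta^2/10$ | $w''x_i-\nu x_j+(b-1)\operatorname{hub}_{t'/\beta}\big(x_j-\frac{bc}{b-1}x_i\big)$ |
| $x^{k+4}$ | $\sigma'/2$ | $\nu x_j-\nu_{p+1}x_3$ |

We have $\sigma\ge\eta_p^2$, $\eta_{p+1}\ge\eta_p/2$, $t\asymp\eta$ and $t'=o(\eta^2)$. So the supports are disjoint, except that the patch at $x^{k+4}$ lies in the inner ball, where $\Theta=1$, of the patch at $x^{k+2}$. That inner ball also contains $x^{k+3}$ and $x^{k+2}+s^{k+2}/\beta$. The patch at $x^{k+4}$ contains no other iterate. Differentiation now gives the prescribed gradients.

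Every patch has $G/D\lesssim1/c$ and is supported near $-e_0$, where $\nabla^2F_0=I$. In that region, therefore, $\frac12I\preceq\nabla^2F\preceq O(c_*^2)I$. Elsewhere $F=F_0$. If there are infinitely many patches, the partial sums and their gradients converge uniformly, so these bounds persist. This proves the claims on curvature, on the minimum and on the values $F(x^k)$.

It remains to check the line searches. Let $(a,\hat b,\theta,\hat t,\hat\sigma)$ denote $(3,1,\theta_2,t,\sigma)$ for the first excursion of a period, and $(j,b,\theta_1,t',\sigma')$ for the second. In both cases $\hat b\hat t^2\sim\theta\hat\sigma$ and $\nu\hat t=o(\hat\sigma)$. Let $x$ be the starting point and $s$ the outward step. At $x$, $x+s$, $x+s/\beta$ and the return point,
$$F=\tfrac12x_0^2+\tfrac12\hat bx_a^2+O(\nu\hat t).\tag{21}$$
For the second excursion this is read from the table. For the first, $x_1=x_2=0$, so only patch terms in $x_3$ contribute. Any such term with a coefficient larger than $\nu_p$ is supported at smaller values of $x_0$.

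For the outward step, alignment keeps the whole support of $v$, so (2) and (3) coincide. We have $v^Ts\sim\hat\sigma$, and (21) gives
$$F(x)-F(x+\tau s)=\tau v^Ts\,(1-\tau\theta/2+o(1)),\qquad\tau\in\{1,1/\beta\}.$$
By (10), $\tau=1$ is accepted and $\tau=1/\beta$ is rejected. The projection is inactive on this ray, so all larger steps are rejected by convexity.

For the return step, $|\omega|/r_a\sim(1-1/\theta)\hat b\hat t$. By (18),
$$|d_a|/\hat t\to\infty,\qquad v^Td\sim(1-1/\theta)\hat b\hat t|d_a|.$$
Every $\alpha\ge\hat t/|d_a|$ projects to the prescribed return point, with a decrease $\sim\hat b\hat t^2/2$. Test (2) requires a decrease $\sim\gamma\hat b\hat t^2$, so it accepts $\alpha=1$.

For test (3), consider the trial with $\hat t\le\alpha|d_a|<\hat t/\beta$. It requires a decrease of at most $(\gamma/\beta)(1-1/\theta+o(1))\hat b\hat t^2$. This trial passes because $\gamma<\beta$ and $\theta<2$. The accepted step size is at least as large, and so it reaches the same point. ∎

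**Theorem 2** *Let $0<\beta<1$ and $0<\gamma<\min(\beta,1/2)$. There is a constant $\kappa_0=\kappa_0(\beta,\gamma)$ with the following properties.*

*(a) Let $m\ge40$ be finite, and let $\kappa\ge\kappa_0$, $\epsilon>0$ and $\delta\ge0$. There are a problem (1) in $\mathbb R^5$, satisfying Assumption 1 with $L/\mu=\kappa$, and a starting point for which OWL-QN and mOWL-QN both satisfy*
$$f(x^k)-f^*\ \ge\ \frac{\|v^0\|^2}{\kappa_0\mu}\ \ge\ \frac{f(x^0)-f^*}{\kappa_0}\qquad\text{for all }k\le(\kappa/\kappa_0)^{m/8-5}.$$

*(b) Let $m=\infty$ and $\delta=0$. There are a problem (1) in $\mathbb R^5$, satisfying Assumption 1 with $L/\mu=\kappa_0$, and a starting point from which OWL-QN converges to a point that is not a minimizer.*

**Proof** Fix $c_0$ large enough for Propositions 3–5. The loss (9) has $\mu=S/C\le1$ and condition number at most $KCc_*^2$, where $K\ge1$ depends only on $\beta,\gamma$. Put $\kappa_0=KCc_0^2$ and $c_*=c_0\sqrt{\kappa/\kappa_0}$. Then $L=\kappa\mu\ge1$ is a Lipschitz constant for $\nabla l$.

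(a) The constructed run is finite. Choose $R$ so large that, in the variable $\tilde x$, all nonzero coordinates of its iterates exceed $\epsilon$ and all its pairs have $s^Ty\ge\delta$. Then choose $\lambda$ as in Section 4.1. No GD-step is taken and no pair is skipped, so both methods follow the run.

Since $M-7\ge m/4-9$, the run has at least $P\ge(\kappa/\kappa_0)^{m/8-5}$ iterations. Along it, $f-f^*\ge SR^2/4$. In the original variables, $\|v^0\|^2/\mu\le13SR^2C$. The claim follows because $\kappa_0\ge52C$.

(b) Take $\kappa=\kappa_0$ and $R=1$. Coordinates 1 to 4 tend to zero. After the first iteration coordinate 0 is nondecreasing, and by (20) its limit is $-1+O(c_0^{-2})\ne0$. ∎

**Remark 2** Let $N(m,\kappa)$ be the worst-case number of iterations that either method needs, under Assumption 1, to reach $f(x^k)-f^*<\|v^0\|^2/(\kappa_0\mu)$. For $m\ge40$ and $\kappa\ge\kappa_0$, Theorems 1 and 2 give
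$$(\kappa/\kappa_0)^{m/8-5}\le N(m,\kappa)\lesssim(m+1)^8\kappa^{4m+6}.$$
Thus $\log N\asymp m\log\kappa$ for $m\ge48$ and $\kappa\ge\kappa_0^2$.

**Remark 3** Theorem 2 is a worst-case statement. The constant $\kappa_0$ is very large, and the problem in part (a) depends on $m$, $\kappa$, $\epsilon$ and $\delta$. The theorem makes no claim about logistic regression or about $m=10$, the setting of the experiments of Gong & Ye. Part (b) concerns OWL-QN only, since its run would eventually trigger the GD-step of mOWL-QN.

## 5. A Switching Rule with a Polynomial Rate

In the run above, the outward steps need long backtracking searches. This suggests switching according to the step size. Falling back on a proximal gradient step is the idea of Gong & Ye (2015) and Keskar et al. (2016); we change only the trigger and the test used in that step.

Fix an integer $J\ge0$. Try the QN-step with test (3) for $\alpha=1,\beta,\dots,\beta^J$. If all these trials fail, take a proximal gradient step, backtracking from $\alpha=1$ until
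$$l(x+s)\le l(x)+\nabla l(x)^Ts+\|s\|^2/(2\alpha).$$

**Proposition 6** *Under Assumption 1, for finite $m$, this method satisfies*
$$f(x^{k+1})-f^*\le\Big(1-\frac1\kappa\min\Big(\frac{2\gamma\beta^J}{m+1},\frac\beta4\Big)\Big)(f(x^k)-f^*).$$

**Proof** By Proposition 1, an accepted QN-step decreases $f$ by at least $\gamma\beta^J\|v^k\|^2/((m+1)L)$, and $\|v^k\|^2\ge2\mu(f(x^k)-f^*)$.

A proximal step has $\beta/L\le\alpha\le1$, and it satisfies $f(x^{k+1})\le f(z)+\|z-x^k\|^2/(2\alpha)$ for every $z$. Take $z=x^k+(\alpha\mu/2)(x^*-x^k)$, where $x^*$ is the minimizer. Strong convexity then gives a decrease of at least $\alpha\mu(f(x^k)-f^*)/4$. ∎

## 6. Conclusions

Under Assumption 1, and for large memory size and condition number, the worst-case iteration count of both OWL-QN and mOWL-QN is $\kappa^{\Theta(m)}$. The safeguards of mOWL-QN ensure convergence but do not prevent this behavior. Switching after a bounded number of failed trials does prevent it.

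Three questions remain. The coefficient of $m$ in the exponent is only located between $1/8$ and $4$. Our lower bound does not reach the small memory sizes that are most common in practice. Finally, we do not know whether the exponential dependence can occur for the logistic loss.

## Supplementary Material

### A. Properties of L-BFGS

Number the stored pairs $1,\dots,m'$, where $m'\le m$. Unrolling (4) gives $H^k=\Xi\Xi^T$, where the columns of $\Xi$ are
$$V_{m'}\cdots V_1\sqrt{h_k}\,e_a\quad(\text{all }a),\qquad V_{m'}\cdots V_{\ell+1}\frac{s^\ell}{\sqrt{(s^\ell)^Ty^\ell}}\quad(1\le\ell\le m').\tag{22}$$
We call the rightmost vector in each product the *source* of that column.

**Proof of Proposition 1** For empty memory, use $\mu\le1\le L$. Otherwise, every pair has $\|s\|^2/s^Ty\le1/\mu$ and $\|y\|^2/s^Ty\le L$. Hence $1/L\le h_k\le1/\mu$ and $\|V\|\le\|s\|\|y\|/s^Ty\le\sqrt\kappa$. The upper bound follows from (22).

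For the lower bound, the update (4) adds $yy^T/s^Ty$ to $H^{-1}$ and subtracts a positive semidefinite matrix. So $(H^k)^{-1}\preceq(m+1)LI$. ∎

### B. Proof of Proposition 3

We split each column of (22) into a multiple of $r^{k'}$ and a remainder. The coefficients form $u$, and the remainders form $E$.

*The remainders.* Within a period, all steps have $s_i=0$ and $s^Ty\asymp\|s\|^2$. By (16), the entries of $y$ other than $y_i$ are $O(\|s\|)$. The four matrices $V$ therefore preserve the hyperplane $\{x_i=0\}$ and have norm $O(1)$ on it.

Their product acts on this hyperplane as follows. The first matrix changes only coordinates 0 and 3. The second sets coordinate 3 to zero and changes nothing else. The third changes only coordinates 0 and $j$, and the fourth then sets coordinate $j$ to zero. So the product maps the hyperplane into $\operatorname{span}(e_0,e_4)$. It fixes $e_4$, and it multiplies $e_0$ by
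$$\Big(1-\frac{\sigma^2}{(s^k)^Ty^k}\Big)\Big(1-\frac{\sigma'^2}{(s^{k+2})^Ty^{k+2}}\Big)\in(0,1).$$

The source of pair 0 is a multiple of $r^1$ and leaves no remainder. The matrix $V_0$ changes any vector only by a multiple of $r^1$. All other sources have norm $O(1)$, because $h_1\lesssim1$ and $\|s\|^2\lesssim s^Ty$ for all later pairs.

When such a source enters, subtract the multiple of the current $r$ that cancels its $i$-th entry. Since $\|r\|\lesssim c\rho$, the remainder has norm $O(c)$. At the start of the next period, repeat this with the new index $i$. At that time $\|r\|\lesssim\rho$, so the remainder is still $O(c)$. After one further period it lies in $\operatorname{span}(e_0,e_4)$, and later full periods do not increase its norm.

Since $c_p$ is nondecreasing, every remainder at iteration $k'$ is $O(c_p)$. Counting the columns gives
$$\|E\|\lesssim c\sqrt{\min(p+1,m)}.$$
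As $\bar\zeta=\eta^2/c^2$, it suffices to prove
$$\eta^2\rho_p\|u\|\gtrsim c^5\sqrt{\min(p+1,m)}.\tag{23}$$

*The case $p\le M$.* Pair 0 is still stored, so (11) gives $\|u\|\gtrsim C^{-1/2}$. We also have $\rho_p\ge C(c_0/2)^p$, $\eta^2\ge4^{-p}c_0^{-2}$ and $c\le2^pc_0$. Since $\sqrt C=c_0^7$,
$$\eta^2\rho_p\|u\|/c^5\gtrsim(c_0/2^8)^p\ge\sqrt{p+1}.$$

*The case $p>M$.* Pair $4(p-M)$ is still stored, because $m\ge4M+4$. Its source enters at the start of period $p-M$, and its entry at that period's index $i$ has magnitude $\asymp1$. Its remainder needs no second adjustment, so its coefficient in $u$ has magnitude $\asymp1/\rho_{p-M}$. Thus
$$\rho_p\|u\|\gtrsim\prod_{\ell=p-M}^{p-1}\frac{c_\ell}2\gtrsim c^7\,2^M\,\Pi,\qquad\Pi=\prod_{\ell=p-M}^{p-8}\frac{c_\ell}4.$$
If $c_{p-M}=c_*$, then $\Pi=P\ge(c\eta)^{-2}$. Otherwise $c\ge2^{p-M}c_0$, so $(c\eta)^{-2}\le4^M\lesssim\Pi$. In both cases $\eta^2\rho_p\|u\|\gtrsim c^52^M\gtrsim c^5\sqrt m$. This proves (23). ∎
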